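\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimum Condition Numbers for Privacy-Preserving Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clients randomize their records before submitting them, the error of the miner's reconstruction is controlled by the condition number of the perturbation matrix. Agrawal and Haritsa showed that, for $n$ record values and amplification $\gamma$, no symmetric positive definite matrix improves on the condition number $c=1+n/(\gamma-1)$ of the gamma-diagonal matrix. In this paper, we remove both restrictions on the matrix. We prove, for every $n$ and $\gamma$, that (a) if $c\le 4$, every square perturbation matrix has condition number at least $c$, and (b) if $c\ge4$, it has condition number at least $\min_q (c+q)/\sqrt q$, the minimum being over positive integers. The constant $4$ is best possible. We also identify all matrices attaining these bounds: the gamma-diagonal matrix, and matrices built from direct sums of projective planes.

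We then extend the analysis in two directions. For every $\ell_r$ norm we determine the minimum condition number up to an absolute constant, and exactly for $r=1,\infty$. For frequent-itemset mining we determine, up to a factor depending only on $\gamma$, which condition numbers a single matrix can provide simultaneously on all subsets of the attributes.
\end{abstract}

\section{Introduction}

A client who does not trust a data collector can protect herself by reporting a randomly perturbed version of her record. Consider a survey in which each patient belongs to one of $n$ categories and may report a false category with prescribed probabilities. No single report says much about its sender. The collector can nevertheless estimate the size of each category by inverting the matrix of these probabilities. The inversion magnifies the sampling noise, so the matrix should be as well conditioned as the privacy requirement allows.

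This design problem was posed by Agrawal and Haritsa~\cite{frapp} in their FRAPP framework. Their privacy requirement is the amplification bound $\gamma$ of~\cite{egs}, now usually called local differential privacy with parameter $\ln\gamma$. They proposed the \emph{gamma-diagonal} matrix, an $n$-ary form of randomized response~\cite{warner}, and proved that it has the least condition number among symmetric positive definite matrices.

\subsection{The Conditioning Problem}

Nothing in the mining process requires symmetry or positive definiteness. Later work on mean squared error~\cite{wang,yebarg,park} supplies a trace argument that needs neither. Applied to the condition number, it certifies the gamma-diagonal matrix when $\gamma^2\ge(n-1)(n-2)/2$, that is, for $\gamma$ above roughly $n/\sqrt2$. For smaller $\gamma$, the resulting bound is attained by block designs. These generally have many more perturbed values than original ones, and give a square matrix only for special parameters.

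We study the square case, in which the perturbed database has the same schema as the original. Here the trace bound is in general not the right answer. We replace it by a bound that exploits squareness, holds for every finite $n$, and is attained on infinitely many intervals of values of $n/(\gamma-1)$.

\subsection{Contributions}

Our results are the following.
\begin{itemize}
\item A lower bound on the condition number of every square perturbation matrix, with a complete list of the matrices attaining it (Theorem~\ref{thm:main}).
\item The range of validity of the theorem of~\cite{frapp} for general square matrices. For every $n$, the gamma-diagonal matrix is optimal if $\gamma\ge 1+n/3$ and is not optimal if $\gamma<1+7\lfloor n/21\rfloor$ (Theorem~\ref{thm:pad}).
\item The minimum condition number in every $\ell_r$ norm, up to an absolute constant, and exactly for $r=1,\infty$ (Theorem~\ref{thm:norms}).
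\item An inequality governing the condition numbers of all itemset reconstruction matrices at once, together with a converse (Theorem~\ref{thm:items}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} recalls the framework and the known bounds. Section~\ref{sec:choice} states and proves the main theorem, and Section~\ref{sec:pad} adapts the optimal matrices to arbitrary domain sizes. Other norms are treated in Section~\ref{sec:norms} and association rule mining in Section~\ref{sec:items}. Section~\ref{sec:perf} gives numerical values, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conc} concludes.

\section{The Perturbation Framework}\label{sec:model}

We use the model of~\cite{frapp}. Throughout, $\one$ is the all-ones vector, $J=\one\one^T$, $\Pi=I-J/n$ and $x_+=\max(x,0)$. The standard basis vectors are $e_v$, and unmarked norms are Euclidean.

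\paragraph{Data Model.}
Each record takes one of $n\ge2$ values. The vector $X$ counts the records having each value.

\paragraph{Perturbation Model.}
A client holding $u$ reports $v$ with probability $A_{vu}$. Thus $A$ is a nonnegative $n\times n$ matrix whose columns sum to $1$. We write $a_v$ for its $v$-th row and $R_v$ for the sum of that row, so that $\sum_vR_v=n$.

\subsection{Privacy Guarantees}

Fix $\gamma>1$. We call the perturbation matrix $A$ \emph{admissible} if
\[
A_{vu}\le\gamma A_{vu'}\qquad\text{for all } v,u,u'.
\]
We put
\[
t=\frac{n}{\gamma-1},\qquad c=1+t .
\]

\subsection{Estimation Error}

The miner observes the perturbed counts $Y$, whose mean is $AX$, and computes $\widehat X=A^{-1}Y$. Then
\[
\frac{\|\widehat X-X\|}{\|X\|}\le\kappa(A)\,\frac{\|Y-AX\|}{\|AX\|},
\qquad \kappa(A)=\frac{\smax(A)}{\smin(A)},
\]
where $\smax$ and $\smin$ are the extreme singular values, and $\kappa(A)=\infty$ for singular $A$. Since $1$ is an eigenvalue of $A$, we have $\smax(A)\ge1$.

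For comparison, we record what the trace argument of~\cite{yebarg} gives for $\kappa$. Each row of an admissible matrix is a nonnegative combination of vectors $\one/(\gamma-1)+\one_S$, where $\one_S$ is the indicator of a set. The triangle inequality therefore gives
\[
\|\Pi a_v\|^2\le \frac{R_v^2}{n}\max_k \frac{k(n-k)}{(t+k)^2}.
\]
Also $\sum_v\|\Pi a_v\|^2\ge(n-1)\smin^2$ and $\sum_vR_v^2/n\le\smax^2$. Hence, with $k$ ranging over integers,
\begin{equation}\label{eq:trace}
\kappa(A)\ge\min_{1\le k<n}(t+k)\sqrt{\frac{n-1}{k(n-k)}} .
\end{equation}
The term $k=1$ equals $c$, and it is the least term exactly when $\gamma^2\ge(n-1)(n-2)/2$.

\section{Choice of Perturbation Matrix}\label{sec:choice}

Two families of admissible matrices are relevant to us.
\begin{itemize}
\item The \emph{gamma-diagonal matrix} is $G=(J+(\gamma-1)I)/(n+\gamma-1)$. Its singular values are $1$ and $1/c$.
\item A projective plane of order $q\ge2$ has a $0/1$ incidence matrix $N$ of size $q^2+q+1$, with all row and column sums $q+1$ and with $NN^T=qI+J$. If an $n\times n$ matrix $B$ is a direct sum of such matrices, we call
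\[
\frac{J+(\gamma-1)B}{(\gamma-1)(c+q)}
\]
a \emph{plane matrix of order $q$}. It has $\smax=1$ and $\smin=\sqrt q/(c+q)$. Block mechanisms of this kind appear in~\cite{hr,pgr}.
\end{itemize}

Comparing consecutive integers shows that $q$ minimizes $(c+q)/\sqrt q$ exactly when $q(q-1)\le c^2\le q(q+1)$. We then call $q$ a \emph{best order} for $c$. Define
\[
K(c)=\begin{cases} c, & c\le4,\\[2pt] \displaystyle\min_{q=1,2,\dots}\frac{c+q}{\sqrt q}, & c\ge4.\end{cases}
\]
The two expressions agree at $c=4$, where the best order is $4$. Our main result is that no admissible matrix does better than $K(c)$.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $\gamma>1$, every admissible matrix $A$ satisfies
\[
\kappa(A)\ \ge\ 1/\smin(A)\ \ge\ K(c).
\]
Each of $\kappa(A)$ and $1/\smin(A)$ equals $K(c)$ if and only if, up to permutations of rows and columns,
\begin{itemize}
\item $c\le4$ and $A=G$, or
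\item $c\ge4$ and $A$ is a plane matrix whose order is best for $c$.
\end{itemize}
\end{theorem}

Planes exist for all prime powers $q$. So for every prime power $q\ge4$ and every multiple $n$ of $q^2+q+1$, the theorem gives the exact minimum for all $c\ge4$ with $q(q-1)\le c^2\le q(q+1)$.

The rest of this section is the proof. We first write $1/\smin$ as an average of costs of individual rows. Some rows may cost less than $K(c)$. Such a row barely distinguishes the columns of its two largest entries, so other rows must do so. We show that those rows are expensive enough to make up the difference.

\subsection{Normalizing the Rows}

We may assume that $\sigma=\smin(A)>0$. Let $\mu_v=\max_uA_{vu}/\gamma>0$. The entries of $a_v$ lie in $[\mu_v,\gamma\mu_v]$. Hence, with $\sqrt{\rho_v}=\sigma/((\gamma-1)\mu_v)$, we can write
\begin{equation}\label{eq:row}
a_v=\frac{\sigma}{\sqrt{\rho_v}}\Big(b_v+\frac{\one}{\gamma-1}\Big),\qquad b_v\in[0,1]^n,\quad \max_ub_{vu}=1 .
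\end{equation}
Put $m_v=\sum_ub_{vu}-1\ge0$. Summing all entries of $A$ gives
\begin{equation}\label{eq:avg}
\frac1\sigma=\frac1n\sum_v\frac{c+m_v}{\sqrt{\rho_v}} .
\end{equation}

\begin{lemma}\label{lem:tests}
The following hold.
\begin{enumerate}
\item[(i)] $\|b_v\|^2\ge\rho_v$ for all $v$.
\item[(ii)] $\|b_v-b_j\|^2\ge\rho_v+\rho_j$ for all $v\ne j$.
\item[(iii)] $\sum_v\ip{b_v}{x}^2/\rho_v\ge\|x\|^2$ for all $x\perp\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $A$ is square, $\|A^Ty\|\ge\sigma\|y\|$ for all $y$. For (i), take $y=e_v-(R_v/n)\one$. Then $A^Ty=\Pi a_v=\sigma\Pi b_v/\sqrt{\rho_v}$ and $\|y\|^2\ge\|\Pi y\|^2=1-1/n$. As $b_v$ is nonnegative, $\|\Pi b_v\|^2\le(1-1/n)\|b_v\|^2$, and (i) follows. For (ii), take $y=\sqrt{\rho_v}\,e_v-\sqrt{\rho_j}\,e_j$, for which $A^Ty=\sigma(b_v-b_j)$. Part (iii) restates $\|Ax\|\ge\sigma\|x\|$.
\end{proof}

Using only these three properties, we shall prove that
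\begin{equation}\label{eq:goal}
\sum_v\frac{c+m_v}{\sqrt{\rho_v}}\ge nK(c)\qquad\text{for every real } c\ge4 .
\end{equation}
In this inequality $c$ is a free parameter, not necessarily equal to $1+t$. Fix $c\ge4$, and let $K=K(c)$ and $p=\lfloor c\rfloor\ge4$.

For each row, choose a set $I_v$ of two columns holding the two largest entries of $b_v$, and call these entries $1$ and $1-\varepsilon_v$. Define
\[
L_v=\sum_ub_{vu}(1-b_{vu}),\qquad
\xi_v=\|b_v\|^2-1-\rho_v=m_v-L_v-\rho_v,\qquad
\eta_v=(-\xi_v-2\varepsilon_v)_+ .
\]
By (i) we have $\xi_v\ge-1$, so $0\le\eta_v\le1$. By (ii),
\begin{equation}\label{eq:pair}
\xi_v+\xi_j\ge2\ip{b_v}{b_j}-2\qquad(v\neq j).
\end{equation}
We also need the quadratic $D(m)=(c+m)^2/K^2-m$. It is nonnegative at all nonnegative integers, and among them it vanishes exactly at the best orders.

\begin{lemma}\label{lem:D}
The following hold.
\begin{enumerate}
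\item[(a)] $D(m)\ge(p-m)^2/(4p)$ for $0\le m\le p$.
\item[(b)] $D(p+z)\ge z(z-1)/(4p+4)$ for $z\ge1$.
\item[(c)] $D(m_v)\ge-L_v/16$ for every row $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a best order. Then $D(m)=(m-q)(m-c^2/q)/K^2$. If $c\ge q$ then $p=q$, and otherwise $p=q-1$. In both cases the two roots lie in $[p,p+1]$. Since $K$ is the sum of their square roots, $4p\le K^2\le4p+4$. This gives (b).

The linear function $(c+m)/K$ has slope at most $1/(2\sqrt p)$ and is at least $\sqrt p$ at $m=p$. It is therefore at least $(p+m)/(2\sqrt p)$ for $m\le p$. Squaring gives (a).

For (c), only $m_v=p+z$ with $0<z<1$ remains, and there $D(m_v)\ge-z(1-z)/16$. Among vectors in $[0,1]^n$ with sum $p+1+z$, the convex function $\|b\|^2$ is largest at a vertex. Such a vertex has $p+1$ ones and one entry $z$. Thus $L_v\ge z(1-z)$.
\end{proof}

\subsection{Transferring Cost between Rows}

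We regard $\eta_v$ as the amount that row $v$ receives. The amount it pays is
\[
\pi_v=\min\Big\{1,\ \frac{P_v+\eta_v\varepsilon_v^2}{2\rho_v}\Big\},
\qquad\text{where}\quad
P_v=\sum_ub_{vu}^2\min\big\{1,\ (\xi_v+2(1-b_{vu}))_+\big\}.
\]

\begin{lemma}\label{lem:transfer}
$\sum_v\pi_v\ge\sum_v\eta_v$.
\end{lemma}

\begin{proof}
Let $T=\{j:\eta_j>0\}$. Take $j\in T$, $u\in I_j$ and $v\ne j$. By~\eqref{eq:pair},
\[
\xi_v+\xi_j\ge2b_{vu}b_{ju}-2\ge-2(1-b_{vu})-2\varepsilon_j ,
\]
that is,
\begin{equation}\label{eq:price}
\eta_j\le\xi_v+2(1-b_{vu}).
\end{equation}
If also $v\in T$ and $u\in I_v$, the right side would be at most $-\eta_v<0$. So the sets $I_j$, $j\in T$, are disjoint. For $I_j=\{u,u'\}$ put $x_j=(e_u-e_{u'})/\sqrt2$. These vectors are orthonormal and orthogonal to $\one$.

We have $\ip{b_j}{x_j}^2=\varepsilon_j^2/2$ and $\ip{b_v}{x_j}^2\le\frac12\sum_{u\in I_j}b_{vu}^2$. Using~\eqref{eq:price}, $\eta_j\le1$ and disjointness, we get for every $v$
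\begin{equation}\label{eq:pay}
\sum_{j\in T}\eta_j\frac{\ip{b_v}{x_j}^2}{\rho_v}\le\frac{P_v+\eta_v\varepsilon_v^2}{2\rho_v}.
\end{equation}

Let $Z=\{v:\pi_v=1\}$, and let $T_\tau=\{j:\eta_j>\tau\}$ for $0\le\tau\le1$. The span of the $x_j$ with $j\in T_\tau$ contains at least $|T_\tau|-|Z|$ orthonormal vectors that are orthogonal to all $b_v$ with $v\in Z$. Apply Lemma~\ref{lem:tests}(iii) to each of them and add. Bessel's inequality then gives
\[
|T_\tau|\le|Z|+\sum_{v\notin Z}\ \sum_{j\in T_\tau}\frac{\ip{b_v}{x_j}^2}{\rho_v}.
\]
Integrating over $\tau\in[0,1]$ and using~\eqref{eq:pay} proves the lemma.
\end{proof}

\subsection{Bounding a Single Row}

We now fix a row, drop its subscript, and write $D$ for $D(m)$. Put $\alpha=1/(p+11/4)$, so that $\alpha<1/6$ and $p\alpha<1$.

\begin{lemma}\label{lem:row}
$\displaystyle \frac{(c+m)^2}{K^2\rho}\ge1+2\alpha\pi-\frac\eta p$.
\end{lemma}

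\begin{proof}
Since $(c+m)^2/K^2=\rho+D+L+\xi$, it suffices to show that
\[
S=D+L+\xi+\rho\eta/p-\alpha(P+\eta\varepsilon^2)
\]
is nonnegative.

\medskip\noindent\emph{Case 1: $\xi\ge0$.}
Here $\eta=0$ and $P\le(1+m)\min(1,\xi)+2L$. With $z=m-p$ we have $\alpha(1+m)-1=\alpha(z-7/4)$, so
\[
S\ge D+\tfrac23L-\alpha(z-\tfrac74)_+ .
\]
If $z\le7/4$, this is nonnegative by Lemma~\ref{lem:D}(c). Otherwise Lemma~\ref{lem:D}(b) gives $D\ge\alpha z(z-1)/4\ge\alpha(z-7/4)$, because $z^2-5z+7>0$.

\medskip\noindent\emph{Case 2: $\xi<0$.}
Put
\[
h=\min(-\xi,2\varepsilon),\qquad g=m/2-1,\qquad \Lambda=L-hm/2 .
\]
Then $h+\eta=-\xi\le1$ and $\eta\varepsilon^2=\eta h^2/4$. The largest entry of $b$ contributes nothing to $L$ or $P$. The other entries sum to $m$ and satisfy $1-b_u\ge h/2$. Summing over these entries, we obtain
\[
\Lambda=\sum b_u(1-b_u-h/2)\ge0,\qquad P\le\sum b_u\big(2(1-b_u)-h\big)=2\Lambda .
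\]
Moreover $L+\xi=\Lambda+hg-\eta$ and $\rho=m+\eta-\Lambda-hg$. Substituting, and using $p-\eta-2p\alpha\ge p/3$, gives
\begin{equation}\label{eq:S}
pS\ge pD-\eta(p-m-\eta)+hg(p-\eta)+\frac{p\Lambda}3-\frac{\eta h^2}4 .
\end{equation}

Suppose first that $m>p$. Then $g>1$, so $L\le\Lambda+2hg$, and Lemma~\ref{lem:D}(c) gives $D\ge-\Lambda/16-hg/8$. Also $-\eta(p-m-\eta)\ge0$, $p-\eta\ge3p/4$ and $\eta h^2/4\le phg/16$. Hence
\[
S\ge\big(\tfrac13-\tfrac1{16}\big)\Lambda+\big(\tfrac34-\tfrac18-\tfrac1{16}\big)hg\ge0 .
\]

Suppose next that $m\le p$. By Lemma~\ref{lem:D}(a), the first two terms on the right of~\eqref{eq:S} add up to at least $((p-m)/2-\eta)^2$. Writing $\zeta=1-\eta\ge h$, we get
\[
pS\ge\Big(\frac{p-4}2+\zeta-g\Big)^2+hg(p-\eta)-\frac{\eta h^2}4 .
\]
If $g\ge h/2$, the middle term is at least $h^2/4$. If $0\le g<h/2$, the square is at least $h^2/4$. In both cases $S\ge0$. Finally, if $g=-f$ with $0<f\le1$, then
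\begin{align*}
pS&\ge(p-4)(\zeta+f)+(\zeta+f)^2-\zeta f(p-\eta)-\eta\zeta^2/4\\
&=(p-4)(\zeta+f-\zeta f)+(\zeta-f)^2+\eta\zeta(f-\zeta/4).
\end{align*}
The first two terms are nonnegative, and so is the third if $f\ge\zeta/4$. If $f<\zeta/4$, the second is at least $9\zeta^2/16$ and the third is at least $-\zeta^2/4$. So again $S\ge0$.
\end{proof}

\subsection{Completing the Lower Bound}

Let $Q=p+13/4$. We have $2/Q+1/Q^2<2/(Q-\frac12)=2\alpha$. We also have $2/Q-1/Q^2>1/p$, because $(2Q-1)p-Q^2=p^2-p-169/16>0$. Since $(\pi-\eta)^2\le\pi+\eta$, it follows that
\[
\Big(1+\frac{\pi-\eta}Q\Big)^2\le1+2\alpha\pi-\frac\eta p ,
\]
strictly unless $\pi=\eta=0$. By Lemma~\ref{lem:row},
\begin{equation}\label{eq:final}
\frac{c+m_v}{K\sqrt{\rho_v}}\ge1+\frac{\pi_v-\eta_v}Q ,
\end{equation}
again strictly unless $\pi_v=\eta_v=0$. Summing over $v$ and applying Lemma~\ref{lem:transfer} proves~\eqref{eq:goal}.

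Now return to $c=1+t$. If $c\ge4$, then \eqref{eq:avg} and~\eqref{eq:goal} give $1/\sigma\ge K(c)$. If $c<4$, use $c+m_v\ge\frac c4(4+m_v)$ and apply~\eqref{eq:goal} with parameter $4$ to get $1/\sigma\ge c$. In the latter case, equality requires $m_v=0$ for all $v$, as well as equality in~\eqref{eq:goal}.

\subsection{Identifying the Optimal Matrices}

The matrices listed in Theorem~\ref{thm:main} attain the bound. For the converse, suppose that equality holds in~\eqref{eq:goal} for a parameter $c\ge4$. By~\eqref{eq:final}, every row then has $\pi=\eta=0$ and $D+L+\xi=0$.

\paragraph{The rows.}
If $\xi\ge0$, Lemma~\ref{lem:D}(c) forces $\xi=L=D=0$. Thus $b$ is a $0/1$ vector with $q+1$ ones and $\rho=q$, for a best order $q$. Call such a row \emph{of type $q$}.

If $\xi<0$, then in the notation of Case~2 we have $D+L=h\in(0,1]$ and $L\ge hm/2$. Lemma~\ref{lem:D}(c) excludes $m>p$, and Lemma~\ref{lem:D}(a) excludes $2<m\le p$. For $m\le2$, part (a) gives $D\ge(4-m)^2/16$, and so
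\[
D+L\ge h+(1-h)(1-m/2)+m^2/16 .
\]
Hence $m=0$ and $h=1$. This means that $b$ is a standard basis vector, $\rho=1$ and $\xi=-1$. Also $D(0)=1$, so $K=c$ and therefore $c=4$. Call such a row a \emph{unit row}.

\paragraph{All rows are of the same kind.}
By~\eqref{eq:row}, the sum $s=\sum_vb_{vu}/\sqrt{\rho_v}$ is the same for all columns $u$.

Suppose there is a unit row. By~\eqref{eq:pair}, no other $b_v$ has a one in its column, so $s=1$. To the total $ns$, a unit row contributes $1$ and a row of type $4$ contributes $5/2$. Hence all rows are unit rows, in distinct columns, and $A$ is a permutation of $G$. This also settles the case $1+t<4$, where all $m_v$ vanish.

Suppose there is no unit row. Two types can occur only if two consecutive orders $q,q+1$ are both best. Let a column contain $i$ ones from rows of type $q$ and $i'$ from rows of type $q+1$. Then $s=i/\sqrt q+i'/\sqrt{q+1}$. As $q(q+1)$ is not a square, $i$ and $i'$ are the same for all columns. Counting rows gives $i/(q+1)+i'/(q+2)=1$. So $q+1$ divides $i$, and one of $i,i'$ is zero. Thus all rows have a single type $q$, and every column contains $q+1$ ones.

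\paragraph{The planes.}
Say that two rows \emph{meet} if they have a one in a common column. By~\eqref{eq:pair}, distinct rows meet in at most one column. Suppose that $v$ and $w$ both meet $j$ but do not meet each other. For $y=e_v+e_w-2e_j$,
\[
\|A^Ty\|^2=\frac{\sigma^2}q\|b_v+b_w-2b_j\|^2=\frac{\sigma^2}{q}(6q-2)<\sigma^2\|y\|^2 ,
\]
which is impossible. So meeting is an equivalence relation. Each class has $1+(q+1)q$ rows and, by counting ones, occupies equally many columns. Different classes occupy disjoint columns. Each class is therefore the incidence matrix of a plane of order $q$, and $A$ is a permuted plane matrix. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Padding the Perturbation Matrix}\label{sec:pad}

A plane matrix requires $q^2+q+1$ to divide $n$. We now show that little is lost for other domain sizes.

\begin{theorem}\label{thm:pad}
\begin{enumerate}
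\item[(a)] For every $n$, the matrix $G$ minimizes $\kappa$ over all admissible matrices if $\gamma\ge1+n/3$, and does not if $\gamma<1+7\lfloor n/21\rfloor$.
\item[(b)] Fix $c\ge4$, and suppose there is a plane whose order is best for $c$. As $n\to\infty$ with $\gamma=1+n/(c-1)$, the minimum of $\kappa$ is $K(c)+O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds come from Theorem~\ref{thm:main}. For the constructions, take a plane of order $q$ with $q^2+q+1\le n$. Write $n=n_1+n_2$, where $n_1$ is the largest multiple of $q^2+q+1$ not exceeding $n$. Let $B$ be a direct sum of copies of the incidence matrix, of total size $n_1$, and put $s=(q+1)/\sqrt q$. Let $d$ be the vector with $n_1$ entries $1/\sqrt q$ followed by $n_2$ entries $1$. Define
\[
W=\begin{pmatrix}B/\sqrt q&\frac{s-1}{n_1}J_{n_1\times n_2}\\0&I\end{pmatrix},
\qquad \tilde A=W+\frac{d\,\one^T}{\gamma-1}.
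\]
Row $v$ of $W$ has entries in $[0,d_v]$, and every column of $\tilde A$ sums to
\[
\lambda=\frac{c+q}{\sqrt q}+\frac{n_2}{\gamma-1}\Big(1-\frac1{\sqrt q}\Big).
\]
So $\tilde A/\lambda$ is admissible. Let $\kappa$ be its condition number. We claim that
\begin{equation}\label{eq:pad}
\kappa+\frac1\kappa=\frac{1+\|\tilde A\one\|^2/n}{\lambda}.
\end{equation}

If $n_2=0$, this says $\kappa=\lambda$, which we know. Otherwise let $V$ be the span of the indicators of the two parts. Both $V$ and $V^\perp$ are invariant under $\tilde A$, and the singular values on $V^\perp$ lie in $[1,s]$. The trace on $V$ is $s+1+\sum_vd_v/(\gamma-1)=\lambda+1$. So in an orthonormal basis of $V$ starting with $\one/\sqrt n$, the restriction is $\left(\begin{smallmatrix}\lambda&0\\ \omega&1\end{smallmatrix}\right)$, where $\lambda^2+\omega^2=\|\tilde A\one\|^2/n$. Its singular values have product $\lambda$, and their squares sum to $\lambda^2+\omega^2+1$. The larger is at least $\lambda\ge s$, so the smaller is at most $1$. They are thus the extreme singular values of $\tilde A$, and~\eqref{eq:pad} follows.

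The last $n_2$ rows of $\tilde A$ have sum $c$. The first $n_1$ have a common sum greater than $1$, and the mean row sum is $\lambda$. For (b), $\lambda=K(c)+O(1/n)$ and the variance of the row sums is $O(1/n)$, so~\eqref{eq:pad} gives the result.

For (a), take $q=4$. Then $\lambda<c$ is equivalent to $\gamma<1+n_1/3=1+7\lfloor n/21\rfloor$. In that case every row sum $R$ satisfies $(R-c)(R-1/c)\le0$, strictly for the first $n_1$ rows. Averaging over the rows shows that the right side of~\eqref{eq:pad} is less than $c+1/c$. Hence $\kappa<c$.
\end{proof}

The two limits in (a) coincide when $21$ divides $n$, and always differ by less than $7$. Planes over finite fields have symmetric incidence matrices, so the constant $4$ in Theorem~\ref{thm:main} cannot be raised even for symmetric matrices.

\section{Changing the Norm}\label{sec:norms}

The error bound of Section~\ref{sec:model} holds in any $\ell_r$ norm, with $\kappa_r(A)=\|A\|_r\|A^{-1}\|_r$ in place of $\kappa(A)$. The best matrix depends strongly on this choice.

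Our remaining constructions use a form of the de Leeuw--Kahane--Katznelson theorem~\cite{dkk}. The proof is Nazarov's sign-flipping argument~\cite{nazarov}, which we include to fix the constant. Here $\E$ denotes the average over the group.

\begin{lemma}\label{lem:flat}
Give the nontrivial characters $\chi$ of a finite abelian group weights $w_\chi=w_{\bar\chi}\ge0$ with $\sum w_\chi^2\le1$. Then some function $F$ with values in $[-1,1]$ has $|\E F\chi|\ge w_\chi/4$ for all these $\chi$.
\end{lemma}

\begin{proof}
For each real $\chi$ take $\psi=\chi$ with coefficient $w_\chi$. For each conjugate pair take $\psi=\sqrt2\,\mathrm{Re}\,\chi$ with coefficient $\sqrt2\,w_\chi$. This gives orthonormal functions $\psi_j$ with $\psi_j^2\le2$, and coefficients $\alpha_j$ with $\sum\alpha_j^2\le1$.

Let $\Phi(x)=\sqrt{1+x^2}$. Change the signs of the $\psi_j$ so that $f=\frac12\sum\alpha_j\psi_j$ maximizes $\E\Phi(f)$, and put $F=\Phi'(f)$. Fix $j$ with $\alpha_j>0$, and let $f_\tau=f-\tau\alpha_j\psi_j$. By maximality and Taylor's formula,
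\[
0\ge\E\Phi(f_1)-\E\Phi(f)=-\alpha_j\,\E F\psi_j+\alpha_j^2\int_0^1(1-\tau)\,\E\big[\psi_j^2(1+f_\tau^2)^{-3/2}\big]\,d\tau .
\]
Now $\E\psi_j^2=1$ and $\E\psi_j^2f_\tau^2\le2\E f_\tau^2\le\frac12$. By Jensen's inequality, the expectation in the integral is at least $(3/2)^{-3/2}>\frac12$. Thus $\E F\psi_j\ge\alpha_j/4$, which gives the claim.
\end{proof}

\begin{theorem}\label{thm:norms}
Let $n\ge2$ and $\gamma>1$.
\begin{enumerate}
\item[(a)] For $r\in\{1,\infty\}$, the minimum of $\kappa_r$ over admissible matrices is $1+2(n-1)/(\gamma-1)$. It is attained only by permutations of $G$.
\item[(b)] For $1\le r\le\infty$, let $\theta=\min(1/r,1-1/r)$, and let $H$ be the minimum of $(t+k)/k^\theta$ over real $k\in[1,n]$. Then the minimum of $\kappa_r$ lies between $(1-1/n)H$ and $65H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Always $\|A\|_r\ge1$. Let $y_v$ be column $v$ of $A^{-1}$, and let $k_v=1+m_v$. From $\ip{\one}{y_v}=\ip{a_v}{y_v}=1$ and~\eqref{eq:row},
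\begin{equation}\label{eq:inv}
\ip{b_v}{y_v}=\frac{t+k_v}{R_v}-\frac tn .
\end{equation}
The mean of $1/R_v$ is at least $1$, with equality only if all $R_v=1$.

(a) We have $\|y_v\|_1\ge\ip{2b_v-\one}{y_v}\ge2c/R_v-2t/n-1$. Both $\|A^{-1}\|_1$ and $\|A^{-1}\|_\infty$ are at least the mean of $\|y_v\|_1$. This mean is at least $2c-2t/n-1$, which is the stated value. Equality forces $k_v=R_v=1$ for all $v$, so the invertible matrix $A$ is a permutation of $G$. The value is attained since $G^{-1}=cI-J/(\gamma-1)$.

(b) Let $s=1/(1-\theta)$. The norm $\|A^{-1}\|_r$ bounds the $\ell_s$ norm of every column of $A^{-1}$ if $r\le2$, and of every row if $r\ge2$. In either case it is at least $(\frac1n\sum_v\|y_v\|_s^s)^{1/s}\ge\frac1n\sum_v\|y_v\|_s$. H\"older's inequality gives $\ip{b_v}{y_v}\le k_v^\theta\|y_v\|_s$. So~\eqref{eq:inv} implies $\|y_v\|_s\ge H(1/R_v-1/n)$, and the lower bound follows.

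For the upper bound, let $k$ be a minimizer in the definition of $H$, rounded up. Then $(t+k/2)/k^\theta\le H$. Split the domain into blocks of sizes $l\in[k,2k)$. On each block, apply Lemma~\ref{lem:flat} to $\mathbb Z_l$ with weights $l^{-1/2}$, and form the circulant matrix generated by $\frac k{4l}(2+F-\E F)$. Its entries lie in $[0,1]$, its row and column sums are $k/2$, and its singular values are at least $k/(16\sqrt l)$. Its inverse therefore has $\ell_r$ norm at most $l^{1/2-\theta}\cdot16\sqrt l/k\le32k^{-\theta}$.

Let $B$ be the direct sum of these circulants, and let $A=(B+J/(\gamma-1))/(t+k/2)$. This matrix is admissible and doubly stochastic, so $\|A\|_r=1$. Also $A^{-1}=J/n+(t+k/2)B^{-1}\Pi$ and $\|\Pi\|_r\le2$. Hence $\kappa_r(A)\le1+64H\le65H$.
\end{proof}

For fixed $\gamma$, the minimum thus grows as $n^{\max(1/r,\,1-1/r)}$, whereas $\kappa_r(G)\ge c$ grows linearly. So $r=1$ and $r=\infty$ are the only indices for which $G$ is optimal for all $n$ and $\gamma$.

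\section{Application to Association Rule Mining}\label{sec:items}

Suppose now that a record has $M$ attributes, the $j$-th taking values in $\mathbb Z_{n_j}$ with $n_j\ge2$. Level-wise algorithms such as Apriori need the supports of itemsets over subsets $C$ of the attributes. The reconstruction in~\cite{frapp} applies when, for every $C$, the distribution of the perturbed attributes in $C$ depends only on the original attributes in $C$. We call such a matrix \emph{compatible}, and write $A_C$ for the induced perturbation matrix on $C$.

The matrix $G$ is compatible, with $\kappa(G_C)=c$ for every nonempty $C$. Plane matrices need not be compatible. The next theorem describes what compatible matrices can achieve. Put $d_C=\prod_{j\in C}(n_j-1)$.

\begin{theorem}\label{thm:items}
\begin{enumerate}
\item[(a)] Every admissible compatible matrix satisfies
\[
\sum_{C\ne\emptyset}\frac{d_C}{\kappa(A_C)^2}\le\frac{(\gamma-1)^2}{4\gamma}.
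\]
\item[(b)] Let targets $k_C\in(0,\infty]$ be nondecreasing under inclusion, with
\[
\sum_{C\ne\emptyset}\frac{d_C}{k_C^2}\le\frac{(\gamma-1)^2}{16(\gamma+1)^2}.
\]
Then some admissible compatible matrix has $\kappa(A_C)\le k_C$ for all $C\neq\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{support} of a character of $\prod_j\mathbb Z_{n_j}$ is the set of attributes on which it depends. Exactly $d_C$ characters have support $C$.

(a) The matrix $A^T$ preserves the space of functions of the attributes in $C$, and acts there as $A_C^T$. So in the basis of characters, grouped by support and ordered by its size, $A^T$ is block triangular. The $d_C$ eigenvalues of the block for $C$ are eigenvalues of $A_C$. They therefore have modulus at least $\smin(A_C)\ge1/\kappa(A_C)$. The block for $\emptyset$ has eigenvalue $1$. It now suffices to show that the eigenvalues of any admissible matrix satisfy $\sum_i|\lambda_i|^2\le(\gamma+1)^2/(4\gamma)$.

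By mixing with $J/n$ and passing to the limit, we may assume that $A$ is positive. Let $x=Ax$ be its positive stationary distribution. From $(A_{vu}-\mu_v)(\gamma\mu_v-A_{vu})\ge0$ we get
\[
\sum_ux_uA_{vu}^2\le(\gamma+1)\mu_vx_v-\gamma\mu_v^2\le\frac{(\gamma+1)^2}{4\gamma}x_v^2 .
\]
The matrix with entries $A_{vu}\sqrt{x_u/x_v}$ is similar to $A$, and its squared Frobenius norm is thus at most $(\gamma+1)^2/(4\gamma)$. By Schur's inequality, this also bounds $\sum_i|\lambda_i|^2$.

(b) Let $\beta=(\gamma-1)/(\gamma+1)$. Apply Lemma~\ref{lem:flat} with weight $4/(\beta k_C)$ on each character of support $C$. Replacing $F$ by $-F$ if necessary, assume $\E F\le0$. Let the client add to her record a random group element whose distribution is proportional to $1+\beta F$. The resulting matrix is compatible, and it is admissible since $(1+\beta)/(1-\beta)=\gamma$.

Each $A_C$ is a convolution with a probability distribution, so its largest singular value is $1$. Its other singular values are $\beta|\E F\chi|/(1+\beta\E F)$, for the characters $\chi$ with nonempty support $C'\subseteq C$. These are at least $1/k_{C'}\ge1/k_C$.
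\end{proof}

For example, to mine itemsets of length at most $k$, put $N_k=\sum_{1\le|C|\le k}d_C$. Minimizing over admissible compatible matrices,
\[
\frac{2\sqrt\gamma}{\gamma-1}\sqrt{N_k}\ \le\ \min_A\ \max_{1\le|C|\le k}\kappa(A_C)\ \le\ \frac{4(\gamma+1)}{\gamma-1}\sqrt{N_k}.
\]
For $M$ boolean attributes and fixed $k$ and $\gamma$, the optimum is therefore $\Theta(M^{k/2})$, while $G$ gives $\Theta(2^M)$. Part (b) is an existence result; we do not give an efficient sampler.

\section{Performance Analysis}\label{sec:perf}

Table~\ref{tab:values} evaluates our formulas at $\gamma=19$, the privacy level used in~\cite{frapp}. At this level, the trace bound~\eqref{eq:trace} certifies $G$ for $n\le28$. Theorem~\ref{thm:pad} shows that $G$ is optimal for all $n\le54$ and for no $n\ge63$.

\begin{table}[ht]
\centering
\caption{Condition numbers for $\gamma=19$}\label{tab:values}
\medskip
\begin{tabular}{|r|c|c|c|l|}
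\hline
$n$ & $\kappa(G)$ & Trace bound & Exact minimum & Optimal matrix\\
\hline
42 & 3.333 & 3.102 & 3.333 & gamma-diagonal\\
54 & 4.000 & 3.531 & 4.000 & gamma-diagonal\\
114 & 7.333 & 5.150 & 5.417 & two planes of order 7\\
273 & 16.167 & 7.988 & 8.042 & one plane of order 16\\
\hline
\end{tabular}
\end{table}

The gap between the two lower bounds persists on large domains. For fixed $c$ and $n\to\infty$, the trace bound tends to $\min_k(c-1+k)/\sqrt k$, which is strictly below $K(c)$ whenever $c>1+\sqrt2$. On the other hand, for fixed $\gamma$ and sufficiently large $n$, the trace bound is the larger of the two and Theorem~\ref{thm:main} is not tight.

\section{Related Work}\label{sec:related}

The closest work is that of Agrawal and Haritsa~\cite{frapp}, from whom we take the problem, the gamma-diagonal matrix and the compatibility condition. Their proof bounds the least eigenvalue through the trace of $A$, which is why it needs positive definiteness.

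Most later work measures accuracy by a statistical loss and leaves the number of perturbed values free. Kairouz, Oh and Viswanath~\cite{kov} showed the extremal role of two-valued rows. Subset selection and its optimality are developed in~\cite{wang,yebarg,pan}. Hadamard response~\cite{hr} and projective geometry response~\cite{pgr} reduce the number of outputs, and both have versions that split the domain into blocks. The idea behind plane matrices is theirs; our contribution is the matching lower bound and the classification. Park, Nam and Lee~\cite{park} unified such schemes through block designs, and Gentle~\cite{gentle} studied their necessity. That $G$ can be beaten for some parameters already follows from these constructions. Pastore and Gastpar~\cite{pg} study square matrices specifically, and give inner and outer bounds for statistical losses.

In spectral graph theory, Mohar and Tayfeh-Rezaie~\cite{mt} showed that a connected bipartite graph of maximum degree $\Delta\ge3$ has median eigenvalues of modulus at most $\sqrt{\Delta-2}$, unless it is the incidence graph of a plane of order $\Delta-1$. Acharya, Jiang and Zhang~\cite{ajz} treat general graphs. Our tests on two or three rows resemble the use of small principal submatrices in~\cite{mt}. We must, however, handle real entries, unequal row scales and an average cost, which is the purpose of Lemmas~\ref{lem:transfer} and~\ref{lem:row}. The dimension count in Lemma~\ref{lem:transfer} is in the spirit of Elsner and Friedland~\cite{ef}.

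Finally, locally private estimation of marginals is studied in~\cite{cks,enu}. The dependence $M^{k/2}$ appears in that literature for mechanisms that may send arbitrary messages. Theorem~\ref{thm:items} concerns mechanisms whose output is again a record, with each marginal reconstructed from the corresponding perturbed marginal. Its construction rests on~\cite{dkk,nazarov}.

\section{Conclusions and Future Work}\label{sec:conc}

We have shown that the gamma-diagonal matrix is the best conditioned square perturbation matrix as long as its condition number is at most $4$, and that this constant is sharp. Beyond that point, we obtained a lower bound that is attained exactly by plane matrices of a best order. We also determined the order of the minimum in every $\ell_r$ norm and for itemset reconstruction.

Several questions remain. We have not determined whether $G$ is optimal throughout the short interval left by Theorem~\ref{thm:pad}(a). We have also not found the exact minimum when no plane of a best order exists, as happens for $30<c^2<42$. A complete answer is likely to be hard: by Theorem~\ref{thm:main}, the minimum for $n=157$ and $c=12$ equals $2\sqrt{12}$ if and only if a projective plane of order $12$ exists. It would also be useful to have efficient samplers for the matrices of Theorem~\ref{thm:items}.

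\end{document}
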